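# On the Convergence of the Hierarchical Relative Reward Strength Algorithm in the Nonstationary S-Model Environment: A Counterexample and a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

*Abstract*—Baba and Mogami stated that their hierarchical learning algorithm converges with probability 1 to a path whose mean reward is uniformly the largest. This statement cannot be proved at full strength, because it is false for every hierarchy with two or more levels. For rewards independent over time, and under the original step size conditions, we prove the original conclusion when the comparison of mean rewards is replaced by a comparison of expected maxima over subtrees. The new condition coincides with the old one for a single level. It is also necessary in stationary environments without ties. A proof of a few lines is given when the rewards are uniformly separated, or when the algorithm is changed to store average rewards.

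*Index Terms*—Almost sure convergence, counterexample, hierarchical structure learning automata (HSLA), relative reward strength algorithm.

## I. INTRODUCTION

THE THEORY of learning automata goes back to Tsetlin [1]. To cope with large action sets, Thathachar and Ramakrishnan [2] arranged automata in a tree, and Thathachar and Sastry [3] equipped such trees with averages of past rewards. Simha and Kurose [4] proposed a single automaton which keeps only the latest reward of each action.

Baba and Mogami [5] combined the tree with the rule of [4], valuing each subtree by the largest of its latest rewards. Their Theorem 1 asserts convergence to the path with the best mean reward. Its proof, however, exchanges an expectation and a maximum. The resulting upward bias is well known in reinforcement learning from the work of Thrun and Schwartz [6] and van Hasselt [7]. We know of no earlier correction of [5].

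In this paper, we shall show that the bias invalidates the theorem itself, so that no proof of the full statement, simpler or otherwise, exists. We shall then recover its conclusion, for rewards independent over time, in two ways. Theorem 2 treats separated rewards, and an averaging variant of the algorithm, by monotonicity alone. Theorem 3 treats the unchanged algorithm under a corrected hypothesis.

Neither proof uses induction over the levels or any result of [4] or [5]. Only textbook martingale theorems [8] are assumed. For binary trees, Theorem 3 follows from two short lemmas. With three or more actions, it also needs the longer boundary argument in the Appendix.

## II. BASIC MODEL OF THE HSLA AND THE ENVIRONMENT

### A. The Hierarchy

There are $N$ levels, and each automaton has $r\ge2$ actions. Automata are indexed by words $w$ over $\{1,\dots,r\}$ of length less than $N$. The $L=r^N$ words $\ell$ of length $N$ are the *paths*. We write $\ell\succeq w$ if $\ell$ begins with $w$.

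At time $t=1,2,\dots$, automaton $w$ has action probabilities $p_{wi}(t)$, with $p_{wi}(1)=1/r$. A path $\phi(t)$ is drawn according to

$$\pi_{i_1\cdots i_N}(t)=p_{i_1}(t)\,p_{i_1i_2}(t)\cdots p_{i_1\cdots i_N}(t).\tag{1}$$

Let $\mathcal F_t$ denote the history before this draw.

### B. The Nonstationary Environment

If path $\ell$ is drawn at time $t$, it receives a reward $\beta_\ell(t)\in[0,1]$, whose law may depend on $\ell$ and $t$. We make explicit the usual convention that these variables are independent of one another and of the randomization used to draw paths. The hypothesis of [5] is that an *optimal path* $\ell^*$ satisfies

$$\Delta:=\inf_t E\beta_{\ell^*}(t)-\max_{\ell\ne\ell^*}\sup_t E\beta_\ell(t)>0.\tag{2}$$

## III. THE LEARNING ALGORITHM

*Definition 1:* Let $\tau_\ell(t)$ be the last time, up to and including $t$, at which $\ell$ was drawn. Put

$$u_\ell(t)=\beta_\ell(\tau_\ell(t)),\qquad v_w(t)=\max_{\ell\succeq w}u_\ell(t).\tag{3}$$

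Before the first draw of $\ell$, let $u_\ell(t)$ be any fixed number in $[0,1]$, and let $\tau_\ell(t)=1$.

### A. The Update

Fix $0<q_{\min}<1/r$ and $q_{\max}=1-(r-1)q_{\min}$. Each automaton $w$ on the path $\phi(t)$ forms a set $A$ of actions and sets

$$p_{wi}(t+1)=p_{wi}(t)+\lambda_w(t)\Big(v_{wi}(t)-\frac1{|A|}\sum_{j\in A}v_{wj}(t)\Big),\qquad i\in A.\tag{4}$$

All other probabilities are unchanged.

The set $A$ starts with the actions of largest value $v_{wi}(t)$. The remaining actions are examined in decreasing order of value, with a fixed rule for ties. Action $i$ is added if (4), computed with $A\cup\{i\}$, leaves its probability above $q_{\min}$. Otherwise we say that $i$ is *rejected* at time $t$.

Later additions can only lower the average in (4), and (4) preserves total probability. Hence all action probabilities stay in $[q_{\min},q_{\max}]$, and

$$\pi_\ell(t)\ge\kappa:=q_{\min}^N .$$

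Throughout, the step sizes are deterministic and satisfy, for every $w$,

$$\lambda_w(t)>0,\qquad\sum_t\lambda_w(t)=\infty,\qquad\sum_t\lambda_w(t)^2<\infty.\tag{5}$$

They need not be monotone. Theorem 1 of [5] asserts that (2) and (5) imply

$$\pi_{\ell^*}(t)\longrightarrow q_{\max}^N\quad\text{with probability 1.}\tag{6}$$

*Remark 1:* Formulas (3) and (4) are the rules of [5] in the form used there. See its Remark 3 and its equations (13) and (A.7).

### B. Elementary Properties

Fix an automaton $w$ and an action $k$. Let $I_t$ be the indicator of $\phi(t)\succeq w$, and write

$$\lambda_t=\lambda_w(t),\quad\gamma_t=\lambda_tI_t,\quad x_i=p_{wi}-q_{\min},\quad y_j=x_k-x_j,\quad d_j=v_{wk}-v_{wj}.$$

The $x_i$ are nonnegative, with sum $c=q_{\max}-q_{\min}$. Call a time *saturated* if every action other than $k$ is rejected. The following facts are read off from (4).

- **(P1)** If $i$ is rejected at $t$, then $x_i(t+1)=x_i(t)\le\lambda_t$. In particular, $x_k(t+1)=x_k(t)\ge c-r\lambda_t$ at a saturated time.
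- **(P2)** If neither $j$ nor $k$ is rejected at $t$, then $y_j(t+1)-y_j(t)=\gamma_td_j(t)$.
- **(P3)** Suppose that $d_j(t)\ge\eta>0$ for all $j\ne k$. Then $k$ is not rejected. Unless $t$ is saturated, $x_k$ and each $y_j$, $j\neq k$, increase by at least $\eta\gamma_t/2$.

We also have

$$\sum_t\gamma_t=\infty\quad\text{with probability 1.}\tag{7}$$

Indeed, $E[I_t\mid\mathcal F_t]\ge\kappa$, while $\sum_t\lambda_t(I_t-E[I_t\mid\mathcal F_t])$ converges, being an $L^2$-bounded martingale.

## IV. A COUNTEREXAMPLE

*Theorem 1:* Let $N=r=2$ and $1/2<b<1/(1+q_{\max})$. Let $\beta_{11}(t)=b$ and $\beta_{12}(t)=0$. Let $\beta_{21}(t)$ and $\beta_{22}(t)$ take the values 0 and 1 with probability $1/2$ each. Then (2) holds with $\ell^*=11$. However, for any step sizes satisfying (5), $\pi_{11}(t)$ does not converge to $q_{\max}^2$, even in probability.

*Proof:* Suppose that it does. Then $p_1(t)\to q_{\max}$ and $p_2(t)\to q_{\min}$ in probability, and hence in mean.

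Let $z_t=\Pr(v_2(t)=1)$. If $v_2(t-1)<1$, then $v_2(t)=1$ with conditional probability $p_2(t)/2$. If $v_2(t-1)=1$, fix a path below action 2 which stores a 1. The value $v_2$ can fall only if this path is drawn and receives 0, which has conditional probability at most $p_2(t)q_{\max}/2$. Therefore

$$z_t\ge z_{t-1}+\frac{q_{\min}}2\big(1-(1+q_{\max})z_{t-1}\big)-o(1).$$

The coefficient of $z_{t-1}$ on the right lies in $(0,1)$, so $\liminf z_t\ge1/(1+q_{\max})>b$.

At the root, $p_1$ changes by $\lambda_t(v_1(t)-v_2(t))/2$ unless an action is rejected, in which case it does not change. Rejection of action 2 cancels an increase. By (P1), rejection of action 1 requires $p_1(t)\le q_{\min}+\lambda_t$, which has probability $o(1)$. Since $Ev_1(t)\to b$ and $Ev_2(t)\ge z_t$, we obtain

$$Ep_1(t+1)-Ep_1(t)\le\frac{\lambda_t}2\big(b-z_t+o(1)\big).$$

Summation gives $Ep_1(t)\to-\infty$, which is impossible. Q.E.D.

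*Remark 2:* The invalid step in [5] occurs in its equations (13) and (14), where $E\max$ is replaced by $\max E$. For the two coins above, these quantities are $3/4$ and $1/2$.

## V. CONVERGENCE THEOREMS

### A. Separated or Averaged Rewards

We begin with two cases in which monotonicity suffices. The averaging in the second is the idea of [3].

*Theorem 2:* Assume (2) and (5). Then (6) holds in each of the following cases.

1) There are constants $z$ and $\eta>0$ such that $\beta_{\ell^*}(t)\ge z+\eta$ and $\beta_\ell(t)\le z$ almost surely, for all $t$ and all $\ell\ne\ell^*$.
2) The algorithm is modified so that $u_\ell(t)$ is the average of all rewards received by $\ell$ up to time $t$.

*Proof:* By the strong law for bounded martingale differences, each path $\ell$ is drawn at least $\kappa t-o(t)$ times up to time $t$, and

$$\sum_{n\le t}\mathbf 1\{\phi(n)=\ell\}\big(\beta_\ell(n)-E\beta_\ell(n)\big)=o(t).$$

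In both cases, therefore, eventually $u_{\ell^*}\ge u_\ell+\eta$ for all $\ell\ne\ell^*$, where we take $\eta=\Delta/2$ in case 2.

Let $\ell^*\succeq wk$. By (P1) and (P3), $x_k$ is eventually nondecreasing. If its limit were below $c$, only finitely many times would be saturated, and (P3) and (7) would give $x_k\to\infty$. Thus $p_{wk}\to q_{\max}$, and (1) gives (6). Q.E.D.

### B. The Original Algorithm With General Rewards

*Definition 2:* For a deterministic vector of times $\tau=(\tau_\ell)$, let

$$m_w(\tau)=E\max_{\ell\succeq w}\beta_\ell(\tau_\ell).$$

Action $k$ is *dominant* at $w$ if

$$\delta:=\inf_\tau m_{wk}(\tau)-\max_{j\ne k}\sup_\tau m_{wj}(\tau)>0.\tag{8}$$

This condition concerns the environment alone. Fix such $w$ and $k$. For $j\ne k$, define

$$X_j(t)=I_t\big[d_j(t)-m_{wk}(\tau(t))+m_{wj}(\tau(t))\big].$$

Then $|X_j(t)|\le2$, and

$$\gamma_td_j(t)\ge\delta\gamma_t+\lambda_tX_j(t).\tag{9}$$

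Stored rewards are reused, so the $X_j(t)$ need not be martingale differences. The first lemma handles this by the Poisson equation decomposition of stochastic approximation [9], which can be written out explicitly here.

*Lemma 1:* For every deterministic square-summable sequence $(a_t)_{t\ge T}$, the series $\sum_{t\geq T}a_tX_j(t)$ converges with probability 1, and

$$E\Big[\sup_{t\ge T}\Big|\sum_{n=T}^ta_nX_j(n)\Big|\ \Big|\ \mathcal F_T\Big]\le C\|a\|_2.\tag{10}$$

The constant $C$ depends only on $r$, $N$, $q_{\min}$ and the step sizes.

*Proof:* Let $\pi$ be a distribution on paths with all entries at least $\kappa$. Let $h_{t,n}(\pi)$ be the mean that $X_j(t+n-1)$ would have, given $\mathcal F_t$, if the $n$ paths from time $t$ onward were drawn independently from $\pi$.

This mean is a sum over lists $(\ell_1,\dots,\ell_n)$, with weights $\pi_{\ell_1}\cdots\pi_{\ell_n}$ and with coefficients in $[-2,2]$ which do not depend on $\pi$. A list containing every path has coefficient zero, since it fixes $I_{t+n-1}$ and $\tau(t+n-1)$ and renews every stored reward. The other lists have total weight at most $L(1-\kappa)^n$. Along the segment from $\pi$ to another such distribution $\pi'$, the logarithmic derivative of each weight is at most $n\|\pi-\pi'\|_\infty/\kappa$ in absolute value. Hence both $|h_{t,n}|$ and its Lipschitz constant are at most

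$$b_n=2Ln(1-\kappa)^n/\kappa .$$

Put $G_t=\sum_{n\ge1}a_{t+n-1}h_{t,n}$. Its absolute value and its Lipschitz constant are at most $\rho_t=\sum_{n\geq1}b_n|a_{t+n-1}|$. By the triangle inequality, $\|\rho\|_2\le\|a\|_2\sum_n b_n$.

Conditioning on the first draw and its reward shows that

$$\xi_t=a_tX_j(t)+G_{t+1}(\pi(t))-G_t(\pi(t))$$

is a martingale difference. It is bounded by $2|a_t|+\rho_t+\rho_{t+1}$. Now write

$$a_tX_j(t)=\xi_t+\big[G_t(\pi(t))-G_{t+1}(\pi(t+1))\big]+\big[G_{t+1}(\pi(t+1))-G_{t+1}(\pi(t))\big].$$

The $\xi_t$ sum to an $L^2$-bounded martingale. The first bracket telescopes, and $\rho_t\to0$. The second bracket is at most $N\rho_{t+1}\max_{w'}\lambda_{w'}(t)$ in absolute value, which is summable by the Cauchy–Schwarz inequality. This proves convergence. The same bounds and Doob's $L^2$ inequality give (10). Q.E.D.

The second lemma is deterministic. It uses the last visit to the boundary, a familiar device for reflected random walks. Write $H(t_1,t_2)=\sum_{t_1\le n<t_2}\gamma_n$.

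*Lemma 2:* Let $S\le t$ and $\varepsilon,\eta>0$. Suppose that

$$y_j(t_2)-y_j(t_1)\ge2\eta H(t_1,t_2)-\varepsilon\tag{11}$$

whenever $j\ne k$, $S\le t_1\le t_2\le t$, and $x_j(n)>\varepsilon$ for all $t_1<n\le t_2$. Then

$$x_k(t)\ge\min\{c,\ x_k(S)+\eta H(S,t)\}-2r\varepsilon.\tag{12}$$

*Proof:* Let $s$ minimize $x_k(n)-\eta H(S,n)$ over $S\le n\le t$. For $j\ne k$, let $s_j$ be the last time in $(S,s]$ at which $x_j\le\varepsilon$, or $s_j=S$ if there is none. Minimality gives $x_k(s)-x_k(s_j)\le\eta H(s_j,s)$. Subtracting (11), we get

$$x_j(s)-x_j(s_j)\le\varepsilon-\eta H(s_j,s).$$

In particular, $x_j(s)\le2\varepsilon$ whenever $s_j>S$.

If $s_j>S$ for every $j\ne k$, then $x_k(s)\ge c-2r\varepsilon$. Otherwise, one of the differences $x_j(s)-x_j(S)$, $j\ne k$, is at most $\varepsilon-\eta H(S,s)$, and all of them are at most $2\varepsilon$. Since the coordinates have constant sum, this gives $x_k(s)\ge x_k(S)+\eta H(S,s)-2r\varepsilon$.

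In both cases, (12) follows from $x_k(t)\ge x_k(s)+\eta H(s,t)$, which holds by minimality. Q.E.D.

We can now prove the corrected theorem.

*Theorem 3:* Consider the original algorithm (3), (4) in the environment of Section II, with any $N\ge1$ and $r\ge2$. Assume (5); condition (2) is not required. If $k$ is dominant at $w$, then $p_{wk}(t)\to q_{\max}$ with probability 1. Consequently, if every action along a path $\ell$ is dominant, then $\pi_\ell(t)\to q_{\max}^N$ with probability 1.

*Proof:* With probability 1, for all large $n$ and all $j\ne k$,

$$y_j(n+1)-y_j(n)\ge\gamma_nd_j(n)\quad\text{unless $j$ is rejected at $n$.}\tag{13}$$

If $k$ is not rejected, this is (P2). If $r=2$ and $k$ is rejected, the left side is zero and the right side is negative. If $r\ge3$, then $k$ is rejected only finitely often, by Lemma A1 of the Appendix.

Fix $\varepsilon>0$. By Lemma 1, almost every trajectory has a time $S$ from which (13) holds, $\lambda_n\le\varepsilon$, and every sum of consecutive terms $\lambda_nX_j(n)$ has absolute value at most $\varepsilon$. For $n\ge S$, (P1) shows that $j$ is not rejected at $n$ if $x_j(n+1)>\varepsilon$. Thus (9) and (13) give (11) with $\eta=\delta/2$, for every $t\ge S$.

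By (12) and (7), $\liminf x_k(t)\ge c-2r\varepsilon$. Letting $\varepsilon\to0$ proves the first assertion, and (1) gives the second. Q.E.D.

*Corollary 1:* Assume (2) and (5).

1) If $N=1$, then (6) holds.
2) If there is $\zeta<\Delta$ such that $\beta_\ell(t)\le E\beta_\ell(t)+\zeta$ almost surely, for all $t$ and all $\ell\ne\ell^*$, then (6) holds.
3) Suppose that the reward laws do not depend on time, and that $i\mapsto m_{wi}$ has a unique maximizer at each automaton $w$ on $\ell^*$. Then (6) holds if and only if every action along $\ell^*$ is dominant.

*Proof:* For $N=1$, condition (8) is (2). In case 2, (8) holds along $\ell^*$ with $\delta\ge\Delta-\zeta$. In case 3, each automaton on $\ell^*$ has a dominant action. If one of these actions leaves $\ell^*$, Theorem 3 gives $\limsup\pi_{\ell^*}(t)\le q_{\min}q_{\max}^{N-1}$. Otherwise it gives (6). Q.E.D.

## VI. EXAMPLES

### A. Failure in Every Hierarchy With at Least Two Levels

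Let $N\ge2$ and $r\ge2$. Give one path $\ell^*$ beginning with 1 the constant reward $0.6$. Give two paths beginning with 2 fair $\{0,1\}$ rewards, and give all remaining paths the reward 0.

Condition (2) holds. Nevertheless, action 2 is dominant at the root, since $3/4>0.6$. By Theorem 3, for every admissible $q_{\min}$ and all step sizes satisfying (5),

$$\limsup_{t\to\infty}\pi_{\ell^*}(t)\le q_{\min}q_{\max}^{N-1}<q_{\max}^N\quad\text{with probability 1.}$$

Both (2) and this dominance survive independent perturbations of the rewards, within $[0,1]$, by at most $0.04$. The failure therefore also occurs with continuously distributed, time-varying rewards.

### B. The Environment Simulated by Baba and Mogami

In Section VI of [5], the optimal reward is at least $0.88-0.05-0.015=0.815$. Every other reward is at most $0.70+0.08+0.015=0.795$. The rewards are separated, so the bias of the maximum cannot reverse any comparison along the optimal path. Theorem 2 proves (6) in this environment under (5). It makes no assertion about the constant step sizes used in those experiments.

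## VII. CONCLUSIONS

With rewards independent over time, the convergence statement of [5] is true for one level and false for two or more. The algorithm compares subtrees by their expected maximum rewards, and its claimed limit is correct when this comparison uniformly favors the optimal path at every level. If average rewards are stored in place of the latest ones, the original hypothesis suffices.

## APPENDIX

When $r\ge3$, an action can be rejected although its value exceeds the final average in (4). The following lemma shows that this cannot hold a dominant action at the boundary. We force a bounded number of favorable rewards and show that the remaining noise is unlikely to undo their effect. This follows the general pattern of lock-in arguments in stochastic approximation [10]. The weighting in Step 3 is the Hájek–Rényi device.

*Lemma A1:* Under (5), a dominant action $k$ at $w$ is rejected only finitely often, with probability 1.

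*Proof:* Let $\mathcal E$ be the event in question. We shall bound $\Pr(\mathcal E\mid\mathcal F_{T_0})$ below by a positive constant independent of $T_0$. This suffices, because these conditional probabilities converge to $\mathbf 1_{\mathcal E}$ by Lévy's zero–one law.

*Step 1: The large steps.* Put

$$K=\frac2\kappa\Big(1+\log\frac4\kappa\Big),\qquad\alpha=\min\Big\{\frac c2,\frac\delta{12K}\Big\},\qquad\sigma=\frac\alpha{2r+3}.$$

Choose $0<\theta\le\sigma$, and then a positive integer $M$, such that

$$8rC\theta^{1/4}/\sigma\le\kappa/4,\qquad\theta^{-2}L(1-\kappa)^M\le\kappa/4.\tag{A.1}$$

Given $T_0$, use (5) to choose $T\ge T_0+M$ with

$$\sum_{t\ge T}\lambda_t^2\le\theta^2,\qquad\Lambda:=\lambda_T=\max_{t\ge T}\lambda_t.$$

For $t\ge T$, define

$$\Gamma_t=\sum_{n=T}^t\lambda_n,\qquad g_t=\min\{\Gamma_t,1\},\qquad B=\{t\ge T:\lambda_t>\theta\Gamma_t\}.$$

Then $T\in B$. If $t$ is the $i$th element of $B$, then $i\theta\Lambda<\Gamma_t<\Lambda/\theta$. Hence $|B|\le\theta^{-2}$.

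For $t\ge T$ outside $B$, we have $\lambda_t\le\theta g_t$ and $\lambda_t\le\sqrt{\theta\Lambda\Gamma_t}$. Set $a_t=\lambda_t/g_t$ at these times and $a_t=0$ on $B$. Then

$$\|a\|_2^2\le\theta^2+\sqrt{\theta\Lambda}\sum_{t>T}\lambda_t\Gamma_t^{-3/2}\le\theta^2+\sqrt{\theta\Lambda}\int_\Lambda^\infty z^{-3/2}\,dz\le4\sqrt\theta.\tag{A.2}$$

*Step 2: Favorable rewards.* Let $\mu=\max_{j\ne k}\sup_\tau m_{wj}(\tau)$. For $\ell\succeq wj$ with $j\ne k$, Markov's inequality gives

$$\Pr(\beta_\ell(n)\le\mu+\delta/3)\ge\delta/3\quad\text{for all }n.\tag{A.3}$$

There is also a path $\ell^\circ\succeq wk$ with

$$\Pr(\beta_{\ell^\circ}(n)\ge\mu+2\delta/3)\ge\delta/(3L)\quad\text{for all }n.\tag{A.4}$$

Otherwise, choosing a violating time $\tau_\ell$ for each $\ell\succeq wk$ would give $m_{wk}(\tau)<\mu+\delta$, contrary to (8).

Let $\mathcal R$ be the event that all the reward inequalities inside (A.3) and (A.4) hold at every time in $\bigcup_{t\in B}(t-M,t]$. It is independent of $\mathcal F_{T_0}$, and

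$$\Pr(\mathcal R)\ge\chi:=(\delta/(3L))^{LM/\theta^2}.$$

Under $Q=\Pr(\,\cdot\mid\mathcal R)$, the rewards are still independent. Those below $wk$ are stochastically no smaller than before, and those below the other actions of $w$ are stochastically no larger. Thus $Q$ describes the same algorithm in another environment, with gap at least $\delta$ in (8). We define $X_j$ using this environment. Both (9) and Lemma 1 then hold under $Q$, with the same $\delta$ and $C$.

*Step 3: A good event.* All probabilities in this step are taken under $Q(\,\cdot\mid\mathcal F_{T_0})$. The event $I_T=1$ has probability at least $\kappa$. We claim that each of the following statements fails with probability at most $\kappa/4$.

- **(a)** $d_j(t)\ge\delta/3$ for all $t\in B$ and $j\ne k$.
- **(b)** $\kappa\Gamma_t/2\le H(T,t+1)+\Lambda\log(4/\kappa)$ for all $t\ge T$.
- **(c)** For all $j\ne k$ and $T\le t_1\le t_2\le t$,
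$$\Big|\sum_{t_1\le n<t_2,\ n\notin B}\lambda_nX_j(n)\Big|\le\sigma g_t.$$

Statement (a) holds if every path is drawn in each window $(t-M,t]$, $t\in B$. The claim for (a) thus follows from (A.1).

For (b), note that $E_Q[e^{-zI_n}\mid\mathcal F_n]\le1-\kappa z/2\le e^{-\kappa z/2}$ when $0\le z\le1$. Hence

$$\exp\big\{(\kappa\Gamma_t/2-H(T,t+1))/\Lambda\big\}$$

is a nonnegative supermartingale, started from 1 before step $T$. It ever exceeds $4/\kappa$ with probability at most $\kappa/4$.

For (c), let $Z_j=\sup_t|\sum_{n=T}^ta_nX_j(n)|$. Since $g_n$ is nondecreasing, summation by parts bounds the sum in (c) by $4g_tZ_j$. By (10), (A.2), Markov's inequality and (A.1), the probability that some $Z_j$ exceeds $\sigma/4$ is at most $\kappa/4$.

Consequently, with probability at least $\kappa/4$, we have $I_T=1$ together with (a)–(c). On this event $H(T,t+1)\ge\Lambda$, so (b) gives

$$H(T,t+1)\ge\Gamma_t/K\ge g_t/K\qquad(t\ge T).\tag{A.5}$$

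*Step 4: No rejection on the good event.* Suppose that $t\ge T$ is the first time from $T$ onward at which $k$ is rejected. By (a), $t\notin B$. Put $\varepsilon=\sigma g_t$. Then $\lambda_n\le\varepsilon$ for all $n\in[T,t]\setminus B$, and (P1) gives $x_k(t)\le\varepsilon$.

Let $S$ be one plus the last saturated time in $[T,t)$, or $S=T$ if there is none. We check (11) on $[S,t]$. Consider $j\ne k$ and a step $n\in[S,t)$ with $x_j(n+1)>\varepsilon$.

- If $n\in B$, then $y_j$ increases by at least $\delta\gamma_n/6$, by (a) and (P3).
- If $n\notin B$, then neither $j$ nor $k$ is rejected. By (P2) and (9), the increment of $y_j$ is at least $\delta\gamma_n+\lambda_nX_j(n)$.

Together with (c), this proves (11) with $\eta=\delta/12$.

If $S=T$, then (A.5) and $\gamma_t\le\varepsilon$ give $\eta H(S,t)\ge\alpha g_t-\varepsilon$. If $S>T$, then (P1) gives $x_k(S)\ge c-r\theta\ge c/2\ge\alpha g_t$. In either case, Lemma 2 yields

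$$x_k(t)\ge\alpha g_t-(2r+1)\varepsilon=2\varepsilon,$$

a contradiction.

It follows that $\Pr(\mathcal E\mid\mathcal F_{T_0})\ge\chi\kappa/4$, and this bound does not depend on $T_0$. Q.E.D.

## REFERENCES

[1] M. L. Tsetlin, "On the behavior of finite automata in random media," *Avtomatika i Telemekhanika*, vol. 22, pp. 1345–1354, 1961.

[2] M. A. L. Thathachar and K. R. Ramakrishnan, "A hierarchical system of learning automata," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-11, pp. 236–241, 1981.

[3] M. A. L. Thathachar and P. S. Sastry, "A hierarchical system of learning automata that can learn the globally optimal path," *Inf. Sci.*, vol. 42, pp. 143–166, 1987.

[4] R. Simha and J. F. Kurose, "Relative reward strength algorithms for learning automata," *IEEE Trans. Syst., Man, Cybern.*, vol. 19, pp. 388–398, 1989.

[5] N. Baba and Y. Mogami, "A new learning algorithm for the hierarchical structure learning automata operating in the nonstationary S-model random environment," *IEEE Trans. Syst., Man, Cybern. B*, vol. 32, no. 6, 2002.

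[6] S. Thrun and A. Schwartz, "Issues in using function approximation for reinforcement learning," in *Proc. Fourth Connectionist Models Summer School*. Hillsdale, NJ: Erlbaum, 1993.

[7] H. van Hasselt, "Double Q-learning," in *Advances in Neural Information Processing Systems*, 2010, pp. 2613–2621.

[8] D. Williams, *Probability with Martingales*. Cambridge, U.K.: Cambridge Univ. Press, 1991.

[9] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Berlin, Germany: Springer-Verlag, 1990.

[10] V. S. Borkar, "On the lock-in probability of stochastic approximation," *Combin. Probab. Comput.*, vol. 11, pp. 11–20, 2002.
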